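# Bounding the Regret of Learning to Switch via a Multiplicative Simulation Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

High-probability regret bounds for optimistic reinforcement learning are usually proven by expanding the regret into Bellman errors and then controlling the fluctuations of that expansion. In this work, we prove the regret bound of Balazadeh, De, Singla and Gomez Rodriguez for their switching algorithm UCRL2-MC without this expansion. We add the horizon to the cost of every trajectory. This leaves the regret unchanged but makes each additive model error a relative one, so the exponential inequality needed for a high-probability bound follows directly from $1+x\le e^x$. The proof applies to the unmodified algorithm, holds for all numbers of episodes at once, and gives constants no larger than the original ones. It also covers several teams that share an environment.

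## 1 Introduction

When several agents, human or machine, can operate the same system, someone has to decide who is in control at each moment. Balazadeh et al. (2022) model this decision as a 2-layer Markov decision process (MDP) and propose an algorithm, UCRL2-MC, that learns it from experience. Their main result (their Theorem 2) says that, with high probability, the regret after $T$ steps is of order $\sqrt{T\log T}$. The bound has one term for learning the agents' policies and one for learning the environment.

In this work, we look for the most direct proof of that result. Once the confidence sets are known to contain the truth, three difficulties remain:

— *Accumulating errors.* The algorithm plans with a model that may be wrong at every step, and these errors must be related to the cost of a whole episode.

— *Unobserved trajectories.* The regret of an episode averages over all trajectories, but the algorithm learns only from the one that occurs.

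— *Outdated estimates.* The confidence sets are refreshed only between episodes.

The usual proofs treat the first two difficulties with separate tools. We settle both with one observation. Costs of episodes lie in $[0,L]$, where $L$ is the horizon, so after adding $L$ every forecast $u$ of the total cost satisfies $u\ge L$. A model error of size $\varepsilon$ moves the forecast by at most $L\varepsilon$, and

$$u+L\varepsilon\;\le\;u(1+\varepsilon)\;\le\;ue^{\varepsilon}.$$

Chaining this inequality bounds the regret by the errors along the observed trajectories. The proof needs no recursion for a difference of value functions, no Azuma–Hoeffding or Freedman inequality, no comparison of expected and observed visit counts, and no union bound over $T$. The third difficulty is handled by shifting a summation index.

Our contribution is the proof, and the rate remains that of Balazadeh et al. We use none of their lemmas. The only outside results are Hoeffding's inequality for coin tosses and Ville's inequality, both stated in Appendix B. For a single value of $T$, Markov's inequality can replace Ville's.

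## 2 Related work

The proof of Balazadeh et al. (2022) adapts Jaksch et al. (2010) and Osband et al. (2013). It rests on five auxiliary lemmas, and it treats early and late episodes, and rarely and frequently visited pairs, separately. Its counting lemma is proven for an overall expectation but is applied to a sum of expectations conditioned on earlier episodes. A high-probability statement therefore needs a further concentration step. In our proof, that sum never appears.

The shortest complete arguments we know for bounds of this kind are those of Osband and Van Roy (2014) and Neu and Pike-Burke (2020), which can be adapted to two layers. They subtract the Bellman equations of two models, telescope along the observed path, isolate a martingale difference sequence, and bound it with the Azuma–Hoeffding inequality. Another route combines a value difference lemma with concentration of the visit counts (Dann et al., 2017). Theorem 1 below replaces either sequence of steps. Sharper rates are known for algorithms with other exploration bonuses (Lee and Oh, 2025; Zamir et al., 2026), but those results do not concern UCRL2-MC.

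Theorem 1 is a form of the simulation lemma of Kearns and Singh (2002). The closest version we know is that of Lobel and Parr (2024), who also let errors compound multiplicatively. They assume a uniform bound on the one-step error, whereas a regret analysis needs errors that depend on the path. Bounding the distance between two processes by a predictable sum goes back at least to Kabanov et al. (1986), and discounting a process until it becomes a supermartingale is the device of Robbins and Siegmund (1971). We have not seen Theorem 1, or this use of a shifted cost, stated before.

Finally, the other steps are shortened versions of standard ones. The confidence argument follows Weissman et al. (2003) and Jaksch et al. (2010), with outcomes sampled in advance as in Lattimore and Szepesvári (2020, Section 4.6). Summing inverse square roots of counts, and absorbing a lower-order term through $R(T)\le T$, both appear in Osband et al. (2013) and Balazadeh et al. (2022).

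## 3 Switching Control as a Sequence of Draws

Let $\mathcal S$, $\mathcal A$ and $\mathcal D$ be finite sets of states, actions and agents. An episode starts from a pair $(s_1,d_0)$. At each step $t=1,\dots,L$, a switching policy selects the agent $d_t=\pi_t(s_t,d_{t-1})$. That agent draws $a_t\sim p_{d_t}(\cdot\mid s_t)$, and the environment draws $s_{t+1}\sim p(\cdot\mid s_t,a_t)$. The resulting trajectory $\tau$ costs

$$c(\tau)=\sum_{t=1}^L\big[c_e(s_t,a_t)+c_c(d_t)+c_x(d_t,d_{t-1})\big],$$

where $c_e$, $c_c$ and $c_x$ are the known environment, control and switching costs. As in the original analysis, costs are normalized so that each bracket always lies in $[0,1]$. Hence $0\le c(\tau)\le L$.

An episode thus consists of $2L$ draws, $(x_1,\dots,x_{2L})=(a_1,s_2,\dots,a_L,s_{L+1})$. Each comes from an unknown distribution $p_w$, whose index $w$ we call a *row*. The rows form two layers, and each layer supplies $L$ draws per episode.

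| Layer $j$ | Row $w$ | Distribution $p_w$ | Number of rows $M_j$ | Number of outcomes $m_j$ |
|---|---|---|---|---|
| 1 (agents) | $(s,d)$ | $p_d(\cdot\mid s)$ | $\lvert\mathcal S\rvert\lvert\mathcal D\rvert$ | $\lvert\mathcal A\rvert$ |
| 2 (environment) | $(s,a)$ | $p(\cdot\mid s,a)$ | $\lvert\mathcal S\rvert\lvert\mathcal A\rvert$ | $\lvert\mathcal S\rvert$ |

We drop the subscript $j$ when an argument applies to either layer.

Given a policy $\pi$ and an initial pair, a *model* $Q$ assigns a distribution $Q(\cdot\mid x_{<i})$ for the next draw to every sequence $x_{<i}=(x_1,\dots,x_{i-1})$. The true model $P^*$ uses $p_w$, where $w$ is the current row. We write $J(\pi,Q)$ for the expected cost of an episode under $Q$, and $\pi^*$ for a policy that minimizes $J(\pi,P^*)$.

## 4 Bounding the Regret in a Team of Agents

The learner runs policies $\pi^1,\pi^2,\dots$ in successive episodes. After $K$ episodes, that is, $T=KL$ steps, its regret is

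$$R(T)=\sum_{k=1}^K\big[J(\pi^k,P^*)-J(\pi^*,P^*)\big].$$

The initial pair may change between episodes. We count it as known when an episode starts and leave it out of the notation.

We now recall UCRL2-MC. Fix $\delta\in(0,1)$. Let $n_k(w)$ be the number of draws from row $w$ before episode $k$. Let $\hat p^k_w$ be their empirical distribution, taken to be uniform if $n_k(w)=0$. With $t_k=(k-1)L$, the confidence set of $w$ is the ball of distributions

$$\mathcal P^k(w)=\left\{q:\ \|q-\hat p^k_w\|_1\le\sqrt{\frac{g(t_k)}{\max\{1,n_k(w)\}}}\right\},\qquad g(t)=2\log\frac{t^7M\,2^{m+1}}{\delta}.\tag{1}$$

For $k=1$ there are no data and the radius is undefined, so we let each ball contain all distributions. Before episode $k$, the algorithm sets $v_{L+1}=0$ and computes

$$v_t(s,d)=\min_{d'\in\mathcal D}\Big[c_c(d')+c_x(d',d)+\min_{q\in\mathcal P^k(s,d')}\sum_a q(a)\Big(c_e(s,a)+\min_{q'\in\mathcal P^k(s,a)}\sum_{s'}q'(s')\,v_{t+1}(s',d')\Big)\Big].\tag{2}$$

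It takes $\pi^k_t(s,d)$ to be a minimizing $d'$, runs $\pi^k$ for one episode, and updates the counts.

The analysis rests on the following comparison of the true model with any other (proven in Appendix A).

**Theorem 1.** *Fix a policy $\pi$, an initial pair and a model $Q$. Define the error of the $i$-th draw and the total error of the episode by*

$$\varepsilon_i=\tfrac12\big\|P^*(\cdot\mid x_{<i})-Q(\cdot\mid x_{<i})\big\|_1,\qquad Y=\sum_{i=1}^{2L}\varepsilon_i .$$

*Then, when the episode is drawn from the true model,*

$$J(\pi,P^*)-J(\pi,Q)\;\le\;2L\,\big(1-\mathbb E\,e^{-Y}\big).$$

Since this bounds an exponential moment of $Y$, it can be multiplied over episodes as it stands. Adding up the observed errors then gives the regret bound (proven in Appendix A).

**Theorem 2** (the bound of Balazadeh et al., 2022). *With probability at least $1-\delta$, UCRL2-MC satisfies, for all $K\ge1$ and $T=KL$,*

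$$R(T)\le 13\,L\sqrt{|\mathcal A||\mathcal S||\mathcal D|\,T\log\frac{|\mathcal S||\mathcal D|T}{\delta}}\;+\;11\,L|\mathcal S|\sqrt{|\mathcal A|\,T\log\frac{|\mathcal S||\mathcal A|T}{\delta}} .$$

The original statement leaves the two constants unspecified, and its proof arrives at 13 and 12.

**Remarks.** Balazadeh et al. also describe $\pi^k$ as minimizing the expected cost jointly over policies and over time-dependent choices of one distribution from each ball. Our proof covers either description and does not need them to agree. Our convention for $k=1$ is also inessential. Any other choice of $\pi^1$ adds at most $L$ to the bound, as one sees by taking $Q^1=P^*$ in the proof.

## 5 Bounding the Regret Across Multiple Teams of Agents

Suppose that $N$ independent teams, each with $|\mathcal D|$ agents, share one environment, and that each team plays one episode per round. Every team keeps its own first-layer balls, as in Eq. 1. The second-layer balls are built from the data of all teams in earlier rounds. Balazadeh et al. do not write out the shared radius, and we take Eq. 1 with $t_k$ replaced by the pooled number of steps $Nt_k$.

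Let $R(T,N)$ be the sum of the teams' regrets after $K$ rounds. The same argument gives their bound for this setting (proven in Appendix A).

**Corollary 3.** *With probability at least $1-\delta$, for all $K\ge1$ and $T=KL$,*

$$R(T,N)\le 25\,NL\sqrt{|\mathcal A||\mathcal S||\mathcal D|\,T\log\frac{|\mathcal S||\mathcal D|T}{\delta}}\;+\;11\,L|\mathcal S|\sqrt{|\mathcal A|\,NT\log\frac{|\mathcal S||\mathcal A|T}{\delta}} .$$

## 6 Conclusions and Future Work

We have proven the regret bound of UCRL2-MC with one elementary inequality in place of a Bellman error expansion and a martingale concentration bound. Theorem 1 uses neither the Markov property nor the additivity of the cost. It may therefore help with agents whose behavior depends on the history. It would also be interesting to find an equally short version that is sensitive to variance, as needed for minimax rates.

## References

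V. Balazadeh, A. De, A. Singla, and M. Gomez Rodriguez. Learning to switch among agents in a team via 2-layer Markov decision processes. *Transactions on Machine Learning Research*, 2022. arXiv:2002.04258.

C. Dann, T. Lattimore, and E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. In *NeurIPS*, 2017.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

Yu. M. Kabanov, R. Sh. Liptser, and A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. *Probability Theory and Related Fields*, 71:19–35, 1986.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

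T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. In *ICLR*, 2025. arXiv:2503.00810.

S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

G. Neu and C. Pike-Burke. A unifying view of optimism in episodic reinforcement learning. In *NeurIPS*, 2020. arXiv:2007.01891.

I. Osband, D. Russo, and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. In *NeurIPS*, 2013.

I. Osband and B. Van Roy. Near-optimal reinforcement learning in factored MDPs. In *NeurIPS*, 2014. arXiv:1403.3741.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*. Academic Press, 1971.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

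T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, Hewlett-Packard Labs, 2003.

G. Zamir, V. Boone, M. Zurek, and Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.

## A Proofs

### A.1 Proof of Theorem 1

Let $u_i$ be $L$ plus the expected cost of the whole episode when its first $i$ draws are $x_1,\dots,x_i$ and the rest follow $Q$. Then $u_0=L+J(\pi,Q)$, $u_{2L}=L+c(\tau)$, and $L\le u_i\le 2L$.

Averaging $u_i$ over $x_i\sim Q(\cdot\mid x_{<i})$ gives $u_{i-1}$. Since $u_i$ ranges over an interval of length $L$, averaging under $P^*$ instead changes the result by at most $L\varepsilon_i$. As $u_{i-1}\ge L$,

$$\mathbb E[u_i\mid x_{<i}]\;\le\;u_{i-1}+L\varepsilon_i\;\le\;u_{i-1}e^{\varepsilon_i}.$$

The errors $\varepsilon_1,\dots,\varepsilon_i$ are functions of $x_{<i}$, so $\mathbb E[u_ie^{-\varepsilon_1-\dots-\varepsilon_i}]$ does not increase with $i$. Thus $\mathbb E[u_{2L}e^{-Y}]\le u_0$, and

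$$J(\pi,P^*)-J(\pi,Q)=\mathbb E[u_{2L}]-u_0\le\mathbb E\big[u_{2L}(1-e^{-Y})\big]\le 2L\big(1-\mathbb E\,e^{-Y}\big).\qquad\blacksquare$$

### A.2 Proof of Theorem 2

With a single agent there is no regret, so assume $|\mathcal D|\ge2$. Put $\ell_j=\log(M_jT/\delta)$ and $B_j=\sqrt{m_jM_jT\ell_j}$. The claim is that $R(T)\le 13LB_1+11LB_2$.

— *Bounding the regret by the observed errors*

Let $Q^k$ be the optimistic model of Lemma 4, and let $Y_k$ be its total error along episode $k$. The gap $\Gamma_k=J(\pi^k,P^*)-J(\pi^k,Q^k)$ is determined when that episode starts. By Theorem 1,

$$\mathbb E\big[e^{-Y_k}\mid\text{past}\big]\le 1-\frac{\Gamma_k}{2L}\le e^{-\Gamma_k/(2L)}.$$

Hence $Z_K=\exp\sum_{k\le K}\big(\Gamma_k/(2L)-Y_k\big)$ is a nonnegative supermartingale with $Z_0=1$. By Ville's inequality and Lemma 5, with probability at least $1-\delta$, we have $Z_K\le2/\delta$ for all $K$ and $p_w\in\mathcal P^k(w)$ for all $k$ and $w$. The rest of the proof is deterministic on this event. By Lemma 4,

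$$R(T)\le\sum_{k\le K}\Gamma_k\le 2L\sum_{k\le K}Y_k+2L\log\frac2\delta .\tag{3}$$

— *Summing the errors*

We claim that the errors of each layer in the first $K$ episodes add up to at most

$$LM+2\sqrt7\,B.\tag{4}$$

If $m=1$, they all vanish. Otherwise $m,M\ge2$, so $T^7M2^{m+1}/\delta\le T^7M^{m+2}/\delta\le(MT/\delta)^{7m/2}$. That is, $g(T)\le7m\ell$.

An error is half the $L^1$ distance between two distributions in the same ball. It is therefore at most $1$ and at most the radius. A row is used at most $L$ times per episode, so the $r$-th draw from row $w$ occurs in an episode with $n_k(w)\ge r-L$. Its error is thus at most $1$ for $r\le L$, and at most $\sqrt{7m\ell/(r-L)}$ for $r>L$.

Since $\sum_{r\le n}r^{-1/2}\le2\sqrt n$, row $w$ contributes at most $L+2\sqrt{7m\ell\,n_{K+1}(w)}$. The $M$ counts of the layer add up to $T$, so Cauchy–Schwarz gives Eq. 4.

— *Collecting the terms*

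Eqs. 3 and 4 yield

$$R(T)\le4\sqrt7\,L(B_1+B_2)+L^2y,\qquad y=2\Big(M_1+M_2+\log\frac2\delta\Big).$$

Because also $R(T)\le T$, we may replace $L^2y$ by $\min\{T,L^2y\}\le L\sqrt{Ty}$.

Finally, $|\mathcal D|\ge2$ gives $2(M_1+M_2)\le3m_1M_1$, $\ m_1M_1\ge2$, and $\ell_1\ge\log(2/\delta)>2/3$. Hence $y\le3m_1M_1+2\ell_1\le5.5\,m_1M_1\ell_1$, and so $\sqrt{Ty}\le\sqrt{5.5}\,B_1$. The theorem follows from $4\sqrt7+\sqrt{5.5}<13$ and $4\sqrt7<11$. $\blacksquare$

### A.3 Proof of Corollary 3

We keep the notation of A.2 and again assume $|\mathcal D|\ge2$. A pooled count in round $k$ is at most $Nt_k$. The proof of Lemma 5 therefore shows that all shared balls contain the truth with probability at least $1-\delta/4$.

Call a team's episode *bad* if one of that team's own balls misses the truth. In round $k$ this is impossible if $t_k\le1$. Otherwise, Eq. 5 and a union bound over the $M_1$ rows and the counts $n\le t_k$ bound its probability by $\delta/(2t_k^6)$. The expected total number of bad episodes is thus below $N\delta/4$. By Markov's inequality, there are at most $N$ of them with probability at least $1-\delta/4$, and then they contribute at most $NL$ to the regret.

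List the episodes round by round. Use the model $P^*$ in bad episodes, so that their gaps and errors vanish, and the optimistic model in the others. Ville's inequality fails with probability at most $\delta/2$, and outside the three failure events Eq. 3 holds for the whole list with an extra term $NL$.

By Eq. 4, the first-layer errors total at most $N(LM_1+2\sqrt7B_1)$. The second-layer errors vanish if $m_2=1$. Otherwise $g_2(NT)\le7m_2\ell_2+14\log N$. The shared layer supplies $NL$ draws per round and $NT$ in all, so the same count bounds its errors by

$$NLM_2+2\sqrt{M_2NT\,(7m_2\ell_2+14\log N)}\;\le\;NLM_2+2\sqrt{7N}\,B_2+2\sqrt7\,NB_1 .$$

Here we used $2\log N\le N$ and $M_2\le m_1M_1\ell_1$. Altogether,

$$R(T,N)\le NL+8\sqrt7\,NLB_1+4\sqrt{7N}\,LB_2+NL^2y .$$

Since $R(T,N)\le NT$, the last term can be replaced by $\sqrt{5.5}\,NLB_1$ as before. We conclude using $B_1\ge1$ and $1+8\sqrt7+\sqrt{5.5}<25$. $\blacksquare$

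## B Useful lemmas

We use two classical inequalities.

— *Hoeffding (1963).* The mean of $n$ independent Bernoulli variables with parameter $\mu$ exceeds $\mu+z$ with probability at most $e^{-2nz^2}$, for every $z>0$.

— *Ville (1939).* A nonnegative supermartingale with $Z_0=1$ satisfies $\Pr(\sup_KZ_K\ge z)\le1/z$, for every $z>0$.

**Lemma 4.** *For each $k$ there is a model $Q^k$, determined when episode $k$ starts, that takes the distribution of every draw from the ball of the current row. If $p_w\in\mathcal P^k(w)$ for all $w$, it satisfies $J(\pi^k,Q^k)\le J(\pi^*,P^*)$.*

*Proof.* Let $Q^k$ use the minimizers $q$ and $q'$ of Eq. 2, which exist because the balls are compact. With these minimizers and $d'=\pi^k_t(s,d)$ inserted, Eq. 2 computes the expected cost of $\pi^k$ under $Q^k$. Thus $v_1(s_1,d_0)=J(\pi^k,Q^k)$.

If the true rows lie in their balls, we may insert them and $d'=\pi^*_t(s,d)$ instead. The recursion then computes $J(\pi^*,P^*)$, and by backward induction none of its values decreases.

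If $\pi^k$ is defined by joint minimization, take $Q^k$ to be the minimizing model. The claim then holds because $(\pi^*,P^*)$ is feasible. $\blacksquare$

**Lemma 5.** *With probability at least $1-\delta/4$, we have $p_w\in\mathcal P^k(w)$ for all episodes $k$ and rows $w$.*

*Proof.* If $n_k(w)\le1$, the ball contains all distributions. Indeed, either $k=1$, or $m=1$, or the radius is at least $\sqrt{2\log8}>2$.

For larger counts, give each row an independent infinite sequence of i.i.d. samples from $p_w$, and let each draw read the next unused sample. This does not change the law of the run. Let $\bar p_{w,n}$ be the empirical distribution of the first $n$ samples. We have $\|\bar p_{w,n}-p_w\|_1=2\max_E\big(\bar p_{w,n}(E)-p_w(E)\big)$, where $E$ ranges over the $2^m$ sets of outcomes. Hoeffding's inequality therefore gives, for all $n,t\ge1$,

$$\Pr\Big(\|\bar p_{w,n}-p_w\|_1>\sqrt{g(t)/n}\Big)\le2^me^{-g(t)/2}=\frac{\delta}{2Mt^7}.\tag{5}$$

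Take $t=n$ and sum over the rows of both layers and over $n\ge2$. The total is $\delta\sum_{n\ge2}n^{-7}<\delta/4$. Outside these events every ball contains the truth, because $n_k(w)\le t_k$ and $g$ is increasing. $\blacksquare$
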